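# WHAT THE ORDER STATISTIC FUNCTIONS REVEAL ABOUT THE EXPONENT MEASURE IN $C[0,1]$

Claude

*Autonomous unpublished manuscript*

The standard estimators of the extreme-value index of a process in $C[0,1]$ use only the $k$ upper order statistic functions. Those of the exponent measure also use the labels of the observations. We study what is lost without the labels. Under a bias condition, the bivariate margins of any exponent measure can still be estimated, at the minimax rate $(\log k)^{-1/2}$. For exponent measures whose density with respect to the classical Brown–Resnick measure is bounded away from zero and infinity, there is a converse: the integral of a bounded function supported away from the origin is consistently estimable if and only if the bivariate margins determine it. In this class, the measure of an exceedance somewhere on a closed set of sites is estimable if and only if the set has at most two points.

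*AMS subject classifications.* Primary 62G32; secondary 60G70, 60G55, 62G20.

*Key words and phrases.* Extreme values, exponent measure, order statistics, broken sample, Brown–Resnick process.

**1. Introduction.** The extremes of a continuous process are described by three marginal functions (index, scale and location) and an exponent measure $\nu$ [Giné, Hahn and Vatan (1990), de Haan and Lin (2001)]. De Haan and Lin (2003) gave consistent estimators of all four, with a view to the probability that a dike is overtopped somewhere. Einmahl and Lin (2006) proved asymptotic normality of the marginal estimators, and Drees, de Haan and Turkman (2018) treated discretely sampled paths.

These estimators use different data. Let $\xi_{1,n}(t)\le\dots\le\xi_{n,n}(t)$ be the ordered values at the site $t$ of i.i.d. paths $\xi_1,\dots,\xi_n$. The marginal estimators depend only on the continuous functions
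$$\mathcal O_{n,k}:=(\xi_{n,n},\xi_{n-1,n},\dots,\xi_{n-k,n}).$$
The estimators of $\nu$ follow each individual path through its crossings with the others. We ask whether this is necessary. If the highest water levels are known at every point of a coast, but not the storms that caused them, what can be learned about $\nu$? Theorem 2.1 gives the answer for exponent measures comparable to that of Brown and Resnick (1977).

For two sites this is a broken sample problem [DeGroot and Goel (1980)]. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) showed that a given bivariate law can be consistently distinguished from independence, without the pairing, exactly when its $\chi^2$-information is infinite or its maximal correlation is one. The tests in the latter paper exploit the correlation between the two marginal empirical processes, and our estimator rests on the same idea. Estimation from unlabelled data has been studied for many independent broken samples [Bi, Schmitzer and Stier (2026)] and for particle counts over a long time span [Goldenshluger and Jacobovic (2021)].

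Our problem has one sample, unknown margins and a continuum of sites. The continuum changes its nature, because a path can be followed from one crossing to the next. For smooth, transversally crossing paths this can be enough to estimate the measure of a failure set (Proposition 2.5). Even for Brownian paths it can separate two laws with the same bivariate margins [Theorem 2.3(ii)].

The setting is as follows. The paths have law $P$ on $C[0,1]$, and each marginal distribution function $F_t$ is continuous and strictly increasing on its support. Put
$$\zeta_i(t):=\frac1{1-F_t(\xi_i(t))},\qquad U_t(v):=F_t^{\leftarrow}(1-1/v),\qquad \psi_\gamma(x):=\frac{x^\gamma-1}{\gamma},$$
with $\psi_0=\log$. Let $C^+$ be the set of nonnegative, nonzero continuous functions, and let $S_c:=\{f\in C^+:\|f\|_\infty\ge c\}$. An *exponent measure* is a measure $\nu$ on $C^+$ with $\nu(S_1)<\infty$, $\nu(cA)=\nu(A)/c$ for $c>0$, and $\nu\{f(t)>1\}=1$ for all $t$. Its bivariate margins are described by
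$$R_{s,t}(x,y):=\nu\{f(s)>1/x,\ f(t)>1/y\}.$$
Throughout, $k=k(n)$ is a fixed but arbitrary sequence with $k\to\infty$ and $k/n\to0$.

We recall Proposition 1.1 and Lemmas 3.1 and 3.2 of de Haan and Lin (2003), in the form that we need.

PROPOSITION 1.1. *Let $P$ be in the domain of attraction of a max-stable process in $C[0,1]$. There are an exponent measure $\nu$, a continuous function $\gamma$ and functions $a_t>0$ with the following properties.*

(i) *As $v\to\infty$, $vP\{\zeta_1/v\in\cdot\}\to\nu$ weakly on each $S_c$. Also $(U_t(vx)-U_t(v))/a_t(v)\to\psi_{\gamma(t)}(x)$, uniformly in $t$ and locally uniformly in $x>0$.*

(ii) *Let $r\to\infty$ and $r/n\to0$. Then $r^{-1}\#\{i:(r/n)\zeta_i\in A\}\to\nu(A)$ in probability for each $\nu$-continuity set $A\subset S_c$. Also $(r/n)\zeta_{n-\lfloor rx\rfloor,n}(t)\to1/x$ in probability, uniformly in $t$ and locally uniformly in $x>0$.*

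Here is an informal account of the main argument. Perturb $\nu$ by an interaction between the shapes of a path on $q$ separated stretches of $[0,1]$. In a band of levels containing $N$ paths, labelled data carry information of order $N$ about the perturbation. Now exchange the continuations of two Brownian paths where they meet. This changes neither their joint law nor the order statistic functions. Such exchanges move the $q$ shapes onto $q$ different paths, and each of the $q-1$ partners can be chosen in about $N$ ways. Averaging over the choices reduces the information to $N^{2-q}$. Summing over the dyadic bands $N=1,2,4,\dots,k$ gives $\log k$ for $q=2$ and a bounded quantity for $q=3$. Finally, Itô's representation shows that the functionals unaffected by third-order interactions are exactly the bivariate ones.

Exchanging paths at a meeting is a classical device [Karlin and McGregor (1959), Harris (1965)]. It uses the order of the interval and the Markov property. Our negative results therefore make no claim about Brown–Resnick processes with other variograms or other index sets.

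**2. Result.** For $M\ge1$, let $\mathcal P_M$ consist of the laws in the domain of attraction for which $|\gamma|\le M$ and, for some choice of $a_t$,
$$\sup_{1\le x\le4}\left|\frac{U_t(vx)-U_t(v)}{a_t(v)}-\psi_{\gamma(t)}(x)\right|\le\frac M{\sqrt k},\tag{2.1}$$
$$\sup_{0<x,y\le1}\big|vP\{\zeta_1(s)>v/x,\ \zeta_1(t)>v/y\}-R_{s,t}(x,y)\big|\le\frac M{\sqrt{\log k}}\tag{2.2}$$
whenever $n\ge M$, $v\ge n/k$ and $s,t\in[0,1]$. Put $\mathcal P:=\bigcup_M\mathcal P_M$. By Proposition 1.1(i), both left-hand sides tend to zero as $v\to\infty$, uniformly in $s,t$. Thus any given law in the domain of attraction belongs to $\mathcal P$ if $k$ grows slowly enough.

Let $B$ be a standard Brownian motion and $W(t):=\exp\{B(t)-t/2\}$. The Brown–Resnick exponent measure is
$$\mu(A):=\int_0^\infty P\{rW\in A\}\,r^{-2}\,dr.$$
We identify a functional $p(B)$ with a scale invariant function of the path $f=rW$. Let $\mathcal N$ be the class of exponent measures $p\mu$ with $p$ bounded away from zero and infinity.

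Let $\Phi$ be a bounded Borel function on $C^+$ that vanishes outside some $S_c$. For $\nu=p\mu$ we have
$$\int\Phi\,d\nu=E[p\phi],\qquad \phi:=\int_0^\infty\Phi(rW)\,r^{-2}\,dr.\tag{2.3}$$
Here $\phi$ belongs to $L^2$, the space of square integrable functionals of $B$, since $|\phi|\le\|\Phi\|_\infty\|W\|_\infty/c$. In particular $R_{s,t}(x,y)=E[p\min(xW(s),yW(t))]$. Let $\mathcal H$ be the closed linear span in $L^2$ of all the variables $\min(xW(s),yW(t))$.

THEOREM 2.1. *For $\Phi$ as above, the following are equivalent.*

(i) *Some sequence of statistics based on $\mathcal O_{n,k}$ converges in probability to $\int\Phi\,d\nu$ under every $P\in\mathcal P$ with $\nu\in\mathcal N$.*

(ii) *$\int\Phi\,d\nu=\int\Phi\,d\nu'$ whenever $\nu,\nu'\in\mathcal N$ have the same bivariate margins.*

(iii) *$\phi\in\mathcal H$.*

For a nonempty closed set $T\subset[0,1]$ and a continuous function $h>0$, define the failure set
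$$\Lambda_{T,h}:=\{f:\ f(t)\ge h(t)\text{ for some }t\in T\}.$$

COROLLARY 2.2. *The quantity $\nu(\Lambda_{T,h})$ is estimable in the sense of Theorem* 2.1(i) *if and only if $T$ has at most two points.*

Neither bias nor ignorance of the margins causes this obstruction. Given an exponent measure $\nu$ and $\kappa>0$ with $\kappa\nu(S_1)\le1$, draw $f$ from $\kappa\nu|_{S_1}+(1-\kappa\nu(S_1))\delta_0$. Let $P_\nu$ be the law of the pointwise maximum of $f$ and an independent uniform variable on $[1,2]$. Then $F_t(x)=(1-\kappa/x)\min(x-1,1)$ for $x\ge1$, whatever $\nu$ is. The law $P_\nu$ has exponent measure $\nu$ and index $\gamma\equiv1$. With $a_t(v)=\kappa v$, the left-hand sides of (2.1) and (2.2) vanish for $v\ge2/\kappa$, so $P_\nu\in\mathcal P$. When we compare such laws, we use a common $\kappa$.

THEOREM 2.3. (i) *Let $\nu$ be an exponent measure with $\nu\ge\varepsilon\mu$ for some $\varepsilon>0$, and let $T$ have at least three points. There is an exponent measure $\nu'=\nu+g\mu$, with $\|g\|_\infty$ as small as we wish, that has the same bivariate margins as $\nu$, satisfies $\nu'(\Lambda_{T,h})\ne\nu(\Lambda_{T,h})$, and makes the laws of $\mathcal O_{n,k}$ under $P_\nu$ and $P_{\nu'}$ mutually contiguous.*

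(ii) *There is also a $\nu\in\mathcal N$ with the same bivariate margins as $\mu$ for which the total variation distance between the laws of $\mathcal O_{n,k}$ under $P_\nu$ and $P_\mu$ tends to one.*

Thus equal bivariate margins do not make two laws indistinguishable, although by Theorem 2.1 the additional information yields no further integral that is estimable throughout $\mathcal N$.

We now construct an estimator of $R$. Fix $t$, write $\xi_{(j)}:=\xi_{n-j+1,n}(t)$, and put $m:=\lfloor k/8\rfloor$. We start from the estimators of Pickands (1975),
$$\hat\gamma:=\log_2\frac{\xi_{(m)}-\xi_{(2m)}}{\xi_{(2m)}-\xi_{(4m)}},\qquad \hat a:=\frac{\xi_{(2m)}-\xi_{(m)}}{\psi_{\hat\gamma}(1/2)}.$$
Let $L:=\lfloor\frac12\log_2k\rfloor$. For $x\in(0,1]$ and $l=1,\dots,L$, put $j_l:=\lceil2^lx\rceil$ and define the residuals
$$e_l(t,x):=\sqrt{j_l}\ \frac{\xi_{(j_l)}-\hat b-\hat a\,\psi_{\hat\gamma}(m/j_l)}{\hat a\,(m/j_l)^{\hat\gamma}},$$
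where $\hat b$ minimizes $\sum_le_l(t,x)^2$. Our estimator is
$$\hat R_{s,t}(x,y):=\frac{\sqrt{xy}}L\sum_{l=1}^Le_l(s,x)\,e_l(t,y).\tag{2.4}$$

THEOREM 2.4. *Let $x,y\in(0,1]$.*

(i) *For each $M$, $\hat R_{s,t}(x,y)-R_{s,t}(x,y)=O_P((\log k)^{-1/2})$, where the bound in probability is uniform over $P\in\mathcal P_M$ and $s,t\in[0,1]$.*

(ii) *For $s\ne t$ there are $M$ and $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde R}\ \sup_{P\in\mathcal P_M}P\big\{|\tilde R-R_{s,t}(x,y)|\ge c(\log k)^{-1/2}\big\}\ge\tfrac13.$$
*The infimum is over all statistics based on $\mathcal O_{n,k}$. The bound already holds for the laws $P_\nu$ with $\nu\in\mathcal N$.*

Part (i) puts no restriction on $\nu$ or on the sign of $\gamma$. The estimator uses only two sites, and by (ii) the entire functions give no better rate.

For comparison with Corollary 2.2, we record what happens with smooth paths.

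PROPOSITION 2.5. *Let $P$ be in the domain of attraction, with $\nu\{\min f=0\}=0$. Suppose that the paths are continuously differentiable, and that two independent paths almost surely have different slopes wherever they meet. Then every $\nu(\Lambda_{T,h})$ is consistently estimated by a statistic based on $\mathcal O_{n,k}$ that does not depend on $P$.*

**3. Proof.** We begin with six lemmas. The first concerns the estimator, and the others prepare the negative results. The letter $C$ denotes constants that may change from line to line.

LEMMA 3.1. *Fix $M$ and $x\in(0,1]$. Put $N_t(u):=\#\{i\le n:\zeta_i(t)>n/u\}$ and*
$$G_l(t,x):=\frac{N_t(2^lx)-2^lx}{\sqrt{2^lx}}.$$
*Then $\sum_{l\le L}(e_l(t,x)-G_l(t,x))^2=O_P(1)$, uniformly in $t$ and $P\in\mathcal P_M$.*

PROOF. We drop $t$ and put $\delta:=k^{-1/2}$. All bounds below have the stated uniformity.

For $v\ge n/k$ and $1\le w\le2$, evaluate $U(2vw)-U(vw)$ by (2.1), once at $v$ and once at $vw$. This gives $a(vw)/a(v)=w^\gamma(1+O(\delta))$. Put $\sigma(u):=a(n/m)(m/u)^\gamma$. After $O(\log k)$ iterations we obtain, for $1/k\le u\le u'\le\min(4u,k)$,
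$$U(n/u)-U(n/u')=\sigma(u')\{\psi_\gamma(u'/u)+O(\delta\log k)\}.\tag{3.1}$$

We have $\xi_{(j)}=U(n/V_j)$, where $V_1<\dots<V_n$ are uniform order statistics on $(0,n)$. We use the standard facts
$$E(V_j-j)^2\le Cj,\qquad \max_j|\log(V_j/j)|=O_P(1).\tag{3.2}$$
By (3.1) and (3.2), both $\hat\gamma-\gamma$ and $\hat a/a(n/m)-1$ are $O_P(\delta\log k)$. Therefore (3.1) also holds with $\hat\gamma$ and $\hat\sigma(u):=\hat a(m/u)^{\hat\gamma}$ in place of $\gamma$ and $\sigma$, with the error $O_P(\delta\log^2k)$. Equivalently, $\rho(u):=U(n/u)-\hat a\psi_{\hat\gamma}(m/u)$ satisfies
$$|\rho(u)-\rho(u')|\le O_P(\delta\log^2k)\,\hat\sigma(u').$$

The function $\hat\sigma$ is monotone. Let $u_0$ be an endpoint of $[1/k,k]$ where it is smallest, and put $b:=\rho(u_0)$. Passing from $u_0$ to $u$ in $O(\log k)$ steps, we get
$$|\rho(u)-b|\le O_P(\delta\log^3k)\,\hat\sigma(u)\qquad\text{uniformly on }[1/k,k].$$

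Let $e^*$ be the vector of residuals computed with $b$ in place of $\hat b$. By (3.2) and Taylor's formula, uniformly in $j=j_l\le\sqrt k$,
$$\begin{aligned}e_l^*&=\sqrt j\,\{\psi_{\hat\gamma}(j/V_j)+O_P(\delta\log^3k)\}\\&=\frac{j-V_j}{\sqrt j}+O_P(1)\frac{(j-V_j)^2}{j^{3/2}}+O_P(k^{-1/4}\log^3k).\end{aligned}$$
The last two terms have sum $O_P(1)$ over $l$, in absolute value.

Given $V_j$, the number of $V_i$ strictly between $V_j$ and $j$ is binomial. Its variance is at most $|V_j-j|$, and its mean is $|V_j-j|+O(1+(V_j-j)^2/j)$. This gives the Bahadur–Kiefer bound
$$E|(N(j)-j)-(j-V_j)|\le Cj^{1/4}.$$
Hence $E|(j_l-V_{j_l})/\sqrt{j_l}-G_l|\le C2^{-l/4}$, and so $\|e^*-G\|=O_P(1)$ in the Euclidean norm.

By the choice of $\hat b$, we have $e=e^*-\langle e^*,\hat w\rangle\hat w$, where $\hat w$ is the unit vector proportional to $(j_l^{\hat\gamma+1/2})_l$. It is within $O_P(\delta\log^2k)$ of the nonrandom unit vector $w$ proportional to $(j_l^{\gamma+1/2})_l$. Since $|EG_lG_{l'}|\le2^{-|l-l'|/2}$, we have $\langle G,w\rangle=O_P(1)$ and $\|G\|=O_P(\sqrt L)$. It follows that $\langle e^*,\hat w\rangle=O_P(1)$, which proves the lemma. □

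We turn to Poisson processes. Let $\nu$ be a measure on $C^+$ that is finite on each $S_c$, and let $\Pi_\nu$ be a Poisson process with mean measure $\nu$. Its *ranked functions* $\eta_0\ge\eta_1\ge\cdots$ are obtained by ordering the values of its points at each site. Write $Q_\nu$ for the law of the whole sequence and $Q_\nu^k$ for that of $(\eta_0,\dots,\eta_k)$. Let $d$ denote total variation distance.

LEMMA 3.2. *Let $\varepsilon>0$ and $c_k:=\varepsilon E[\min W]/(2k)$.*

(i) *If $\nu,\nu'\ge\varepsilon\mu$ agree on $S_{c_k}$, then $d(Q^k_\nu,Q^k_{\nu'})\le2/k$.*

(ii) *Let $\nu\ge\varepsilon\mu$ be an exponent measure, and suppose $n\kappa c_k\ge2$. The law of $\mathcal O_{n,k}/(n\kappa)$ under $P_\nu$ is within distance $2/k+1/(n\kappa c_k)$ of $Q_\nu^k$. This bound tends to zero.*

PROOF. We have $\nu\{\min f>c_k\}\ge2k$. By Chebyshev's inequality, with probability at least $1-2/k$ more than $k$ points satisfy $\min f>c_k$. On this event the points in $S_{c_k}$ determine $\eta_0,\dots,\eta_k$. This proves (i).

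For (ii), let $f_1,\dots,f_n$ be the functions used to construct a sample from $P_\nu$. Those $f_i/(n\kappa)$ that fall in $S_{c_k}$ form a binomial process with mean measure $\nu|_{S_{c_k}}$ and success probability $\pi\le1/(n\kappa c_k)$. The distance between the laws $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ is at most $\pi$ [Barbour and Hall (1984)], so the same holds for the two point processes. On the event used for (i), the upper $k+1$ order statistics of the $f_i$ exceed $2$ everywhere, and they coincide with $\mathcal O_{n,k}$. □

Next we define the perturbations. We write positive paths as $\omega=\log f$. Under $\mu$, the value $\omega(0)$ has density $e^{-z}$ on $\mathbb R$, and $\omega$ continues as a Brownian motion with drift $-1/2$.

Let $q\in\{2,3\}$. Choose disjoint nondegenerate intervals $J_i=[\alpha_i,\beta_i]\subset(0,1)$, $1\le i<q$, numbered from left to right. We call them *gaps*. Their complement in $[0,1]$ has components $I_1,\dots,I_q$. The *skeleton* $\bar\omega$ is the continuous function that equals $\omega$ on the gaps, is constant on $I_1$ and on $I_q$, and is linear on $I_2$ if $q=3$. Put
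$$z:=\omega(\alpha_1),\qquad X_0:=\bar\omega-z,\qquad X_i:=(\omega-\bar\omega)|_{I_i}\quad(1\le i\le q).$$
These coordinates determine $\omega$, and $X_0,\dots,X_q$ are independent functionals of $B$. The substitution $z=\omega(0)+\log W(\alpha_1)$ gives
$$\mu=e^{-z}dz\otimes\pi_0\otimes\pi_1\otimes\dots\otimes\pi_q.\tag{3.3}$$
Here $\pi_i$ is the law of $X_i$ for $i\ne1$, and $\pi_1$ is the law of $X_1$ weighted by $W(\alpha_1)$.

An *interaction of order $q$* is a bounded measurable function $g(X_0,\dots,X_q)$, for some choice of gaps, with two properties. It vanishes when $\max\omega-\min\omega$ exceeds some constant $K$, and
$$\int g\,d\pi_i=0\quad\text{for }i=1,\dots,q\text{ and all values of the other arguments.}\tag{3.4}$$
Each value $\omega(t)$ involves at most one of $X_1,\dots,X_q$. Hence adding $g\mu$ to an exponent measure preserves its $(q-1)$-variate margins. It also preserves homogeneity, since $g$ does not depend on $z$.

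For an interval $D\subset\mathbb R$ that is bounded below, put
$$g_D:=g\,1\{z\in D\},\qquad v_q(D):=\int_D\min\big(e^{-z},e^{(q-2)z}\big)\,dz.$$

We use two formulas for Poisson processes [Last and Penrose (2018), Chapters 4 and 19]. The first is the Mecke equation. For nonnegative or integrable $u$,
$$E\sum u\Big(\omega_1,\dots,\omega_j;\Pi_\lambda-\sum_i\delta_{\omega_i}\Big)=\int Eu(\omega_1,\dots,\omega_j;\Pi_\lambda)\,d\lambda^{j},\tag{3.5}$$
where the outer sum is over ordered tuples of distinct points of $\Pi_\lambda$. The second holds for bounded measurable $H$ and a finite signed measure $\rho$, on any interval where $\nu+\theta\rho\ge0$:
$$\frac d{d\theta}EH(\Pi_{\nu+\theta\rho})=\int E\big[H(\Pi_{\nu+\theta\rho}+\delta_\omega)-H(\Pi_{\nu+\theta\rho})\big]\,\rho(d\omega).\tag{3.6}$$

The next lemma is the central estimate.

LEMMA 3.3. *Let $g$ be an interaction of order $q$, and let $\lambda=\varepsilon\mu$. If $|H|\le1$ and $H$ depends on a configuration only through its ranked functions, then*
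$$\left|\int EH(\Pi_\lambda+\delta_\omega)\,g_D(\omega)\,\lambda(d\omega)\right|\le C\,v_q(D)^{1/2},\tag{3.7}$$
*where $C$ depends only on $g$ and $\varepsilon$.*

PROOF. Write $\Pi=\Pi_\lambda$. For $z\in\mathbb R$ and $1\le i<q$, define the set of partners
$$A_i(z):=\{\omega':\ \omega'(\alpha_i)>z+K,\ \ \omega'(\beta_i)<z-K,\ \ \omega'(\alpha_1)-z-K\in(i-1,i]\}.$$
The last condition makes these sets disjoint. Membership depends only on the skeleton. Moreover $\lambda_i(z):=\lambda(A_i(z))$ is a finite positive multiple of $e^{-z}$. A path that stays within $K$ of $z$ on the gaps meets every member of $A_i(z)$ inside $J_i$.

Put $N_i:=\Pi(A_i(z))$ with $z=\omega(\alpha_1)$, and split the expectation in (3.7) according to whether some $N_i$ is zero. The part where this happens contributes at most
$$C\sum_i\int_De^{-z}e^{-\lambda_i(z)}\,dz.$$
This is bounded both by $C$ and by $Cv_q(D)$, hence by $Cv_q(D)^{1/2}$.

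In the remaining part, select one point uniformly from each $\Pi\cap A_i(z)$. By (3.5), this part equals
$$\int E\Big[H\Big(\Pi+\sum_{i=1}^q\delta_{\omega_i}\Big)u(\omega_1,\dots,\omega_q;\Pi)\Big]\,d\lambda^q,\tag{3.8}$$
where, with $z=\omega_1(\alpha_1)$,
$$u(\omega_1,\dots,\omega_q;\Pi):=g_D(\omega_1)\prod_{i<q}\frac{1\{\omega_{i+1}\in A_i(z)\}}{1+\Pi(A_i(z))}.$$

Let $\tau_i$ act on $q$-tuples of paths as follows. If the $i$th and $(i+1)$st paths meet in $J_i$, it exchanges their continuations after the first such meeting. Otherwise it does nothing. This map is an involution. Given their starting points, the paths are independent Brownian motions with the same drift, so $\tau_i$ preserves $\lambda^q$ by the strong Markov property. It leaves the ranked functions unchanged. Also, the skeletons after the exchange are determined by the skeletons before it.

Put $\tau:=\tau_{q-1}\circ\dots\circ\tau_1$ and $\tilde u(\cdot\,;\Pi):=u(\tau^{-1}(\cdot);\Pi)$. The invariances just noted allow us to replace $u$ by $\tilde u$ in (3.8). By (3.5) again, (3.8) equals $E[H(\Pi)\Sigma]$, where
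$$\Sigma:=\sum\tilde u\Big(\tilde\omega_1,\dots,\tilde\omega_q;\Pi-\sum_i\delta_{\tilde\omega_i}\Big)$$
and the sum is over ordered tuples of distinct points of $\Pi$.

We examine one term. Write $(\omega_i)=\tau^{-1}(\tilde\omega_i)$. The term vanishes unless $\omega_1$ stays within $K$ of $z$ on the gaps and $\omega_{i+1}\in A_i(z)$ for all $i<q$. These are conditions on skeletons alone. When they hold, all $q-1$ exchanges take place, so $\tilde\omega_i=\omega_1$ on the closure of $I_i$. The term therefore has the form
$$(\text{a function of the skeletons})\times g\big(X_0(\omega_1),X_1(\tilde\omega_1),\dots,X_q(\tilde\omega_q)\big),\tag{3.9}$$
and $X_0(\omega_1)$ is itself a function of the skeletons. In a nonzero term every $\tilde\omega_i$ reaches the level $\inf D-K$. The number of such points is Poisson with finite mean, so all sums below are integrable.

Condition on the skeletons of all points of $\Pi$. By (3.3), the coordinates $X_1,\dots,X_q$ of all points are then independent, with laws $\pi_1,\dots,\pi_q$. Two different tuples differ in some position $i$. By (3.9), the variable $X_i(\tilde\omega_i)$ of the first tuple does not occur in the term of the second. By (3.4), the two terms are orthogonal.

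Using (3.5) and the invariance of $\lambda^q$ under $\tau$, we conclude that
$$E\Sigma^2=\int Eu^2\,d\lambda^q=\int g_D^2\prod_{i<q}\lambda_i(z)\,E(1+N_i)^{-2}\,d\lambda.$$
A Poisson variable $N$ with mean $\ell$ satisfies $E(N+1)^{-1}\le1/\ell$ and $E[(N+1)(N+2)]^{-1}\le1/\ell^2$. Hence $\ell E(1+N)^{-2}\le\min(1,2/\ell)$. This gives $E\Sigma^2\le Cv_q(D)$, and (3.7) follows. □

LEMMA 3.4. *Let $g$ be an interaction of order $q$. Let $\nu$ be finite on each $S_c$, and suppose that both $\nu$ and $\nu':=\nu+\theta g\mu$ dominate $\varepsilon\mu$.*

(i) *If $q=2$, then $d(Q^k_\nu,Q^k_{\nu'})\le C|\theta|\sqrt{\log k}+2/k$ for $k\ge2$, with $C=C(g,\varepsilon)$.*

(ii) *If $q=3$, then $Q_\nu$ and $Q_{\nu'}$ are mutually absolutely continuous.*

PROOF. We first show that
$$d(Q_{\nu^*},Q_{\nu^*+\theta g_D\mu})\le C|\theta|\,v_q(D)^{1/2}\tag{3.10}$$
whenever both mean measures are finite on each $S_c$ and dominate $\varepsilon\mu$. Apply (3.6) with $\rho=g_D\mu$ to the indicator $H$ of an event determined by the ranked functions. The subtracted term disappears because $\rho$ has total mass zero. Along the segment between the two measures, the Poisson process is the sum of $\Pi_{\varepsilon\mu}$ and an independent process $\Pi'$. For fixed $\Pi'$, the function $H(\cdot+\Pi')$ still depends only on ranked functions. So Lemma 3.3 bounds the derivative, and (3.10) follows by integration.

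For $w\ge0$ put $\nu_w:=\nu+\theta g1\{z>-w\}\mu$. This measure dominates $\varepsilon\mu$, and it agrees with $\nu'$ on $S_c$ when $c>e^{K-w}$.

For (i), choose $w=O(\log k)$ with $e^{K-w}<c_k$. Since $v_2((-w,\infty))=w+1$, the claim follows from (3.10) and Lemma 3.2(i).

For (ii), let $w'>w$. We have $v_3((-w',-w])\le e^{-w}$. Taking $w'$ large and using Lemma 3.2(i), we get
$$d(Q^k_{\nu_w},Q^k_{\nu'})\le C|\theta|e^{-w/2}+2/k.$$
Letting $k\to\infty$ gives $d(Q_{\nu_w},Q_{\nu'})\le C|\theta|e^{-w/2}$.

Now $\nu_w\ll\nu$, and these two measures agree outside a set on which both are finite. Thus $Q_{\nu_w}\ll Q_\nu$. Letting $w\to\infty$, we obtain $Q_{\nu'}\ll Q_\nu$. The reverse relation follows by exchanging the roles of $\nu$ and $\nu'$. □

To identify the functionals that interactions leave unchanged, we introduce three orthogonal projections on $L^2$. Let $(\mathcal F_t)$ be the filtration of $B$.

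- $\Delta_a^-$ has as its kernel the variables $W(a)Y$, with $Y$ a function of the increments of $B$ after $a$.
- $\Delta_{b,c}$ is the identity minus conditional expectation given the values of $B$ outside $(b,c)$.
- $\Delta_d^+$ is the identity minus conditional expectation given $\mathcal F_d$.

Take the gaps $[a,b]$ and $[c,d]$. The three projections act on the independent coordinates $X_1,X_2,X_3$, respectively. A product $\prod_{i=0}^3g_i(X_i)$ is an interaction if its factors are bounded, have bounded support and satisfy $\int g_i\,d\pi_i=0$ for $i\ge1$. These products span a dense subspace of the range of $\Delta_a^-\Delta_{b,c}\Delta_d^+$, because a dense subspace meets a closed hyperplane in a dense subspace of that hyperplane. Consequently,
$$E[\phi g]=0\text{ for all interactions with these gaps}\quad\Longrightarrow\quad\Delta_a^-\Delta_{b,c}\Delta_d^+\phi=0.\tag{3.11}$$
For a single gap $[a,b]$, the corresponding conclusion is $\Delta_a^-\Delta_b^+\phi=0$.

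LEMMA 3.5. *If $\phi\in L^2$ and $E[\phi g]=0$ for every interaction $g$ of order $3$, then $\phi\in\mathcal H$.*

PROOF. Write $\phi=E\phi+\int_0^1u_t\,dB(t)$, so that $\Delta_d^+\phi=\int_d^1u_t\,dB(t)$. The operator $\Delta_a^-\Delta_{b,c}$ acts only on the path before time $d$, so it commutes with stochastic integration over $[d,1]$. By (3.11) and the Itô isometry, for almost every $t$,
$$\Delta_a^-\Delta_{b,c}u_t=0\qquad\text{for all rational }0<a<b<c<t.$$
The projection $\Delta_{b,c}$ is strongly continuous in $(b,c)$, as one checks on exponentials of Wiener integrals. Letting $b\downarrow a$ and $c\uparrow t$, we find
$$\Delta_a^-\Delta_{a,t}u_t=0\qquad\text{for all rational }a\in(0,t).\tag{3.12}$$

Fix such a $t$. Let $\tilde P$ be the probability on $\mathcal F_t$ with density proportional to $W(t)^2$. Under $\tilde P$,
$$\tilde B(r):=B(t)-B(t-r)-2r,\qquad0\le r\le t,$$
is a standard Brownian motion. Division by $W(t)$ is, up to a constant factor, a unitary map from $L^2(\mathcal F_t)$ onto $L^2(\tilde P)$.

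Put $r=t-a$. This map takes the kernel of $\Delta_a^-$ onto the functions of $\tilde B|_{[0,r]}$, and the kernel of $\Delta_{a,t}$ onto the functions of $\tilde B|_{[r,t]}$. With tildes denoting the projections for $\tilde B$, (3.12) thus becomes
$$\tilde\Delta_{0,r}\tilde\Delta_r^+\big(u_t/W(t)\big)=0.$$
Write $u_t/W(t)=\text{const}+\int_0^tv_\rho\,d\tilde B(\rho)$. The first step of the proof, applied again, gives $\tilde\Delta_{0,r}v_\rho=0$ for almost every $\rho>r$. Letting $r\uparrow\rho$, we see that $v_\rho$ is a function of $\tilde B(\rho)$ alone, for almost every $\rho$.

It follows that $v$ lies in the closed span of the processes $1_{[\alpha,\beta]}(\rho)\varphi(\tilde B(\rho))$ with $\varphi\in C_c^\infty(\mathbb R)$. Indeed, suppose that a process of the same form as $v$ is orthogonal to all of them. For almost every $\rho$, its value is then orthogonal to a countable total family of functions of $\tilde B(\rho)$, and so is zero.

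If $\Psi'=\varphi$, Itô's formula gives
$$\int_\alpha^\beta\varphi(\tilde B)\,d\tilde B=\Psi(\tilde B(\beta))-\Psi(\tilde B(\alpha))-\frac12\int_\alpha^\beta\varphi'(\tilde B(\rho))\,d\rho.$$
Therefore $u_t/W(t)$ is in the closed span of the bounded functions of single values of $\tilde B$. Put $Z_{s,t}:=\log(W(t)/W(s))$. Since $W(t)=W(s)e^{Z_{s,t}}$, we have shown that for almost every $t$,
$$u_t\in\overline{\operatorname{span}}\{W(s)\varphi(Z_{s,t}):\ s<t\text{ rational},\ \varphi\in C_c^\infty(\mathbb R)\}.$$

The same orthogonality argument now places $u$ in the closed span of the processes $1_{[\alpha,\beta]}(t)W(s)\varphi(Z_{s,t})$ with $s\le\alpha$. The stochastic integral of such a process is
$$W(s)\Big\{\Psi(Z_{s,\beta})-\Psi(Z_{s,\alpha})+\frac12\int_\alpha^\beta(\varphi-\varphi')(Z_{s,t})\,dt\Big\}.\tag{3.13}$$

Finally, $\min(xW(s),W(t))=W(s)\min(x,e^{Z_{s,t}})$. Linear combinations in $x$ give $W(s)$ times any continuous piecewise linear function of $e^{Z_{s,t}}$ with compact support in $(0,\infty)$. Hence $\mathcal H$ contains $W(s)$ times any bounded function of $Z_{s,t}$, and so it contains (3.13). It also contains $1=W(0)$. Thus $\phi\in\mathcal H$. □

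LEMMA 3.6. (i) *If $T$ has at least three points, some interaction $g$ of order $3$ satisfies $E[g\max_T(W/h)]\ne0$.*

(ii) *If $s\ne t$ and $x,y>0$, some interaction $g$ of order $2$ satisfies $E[g\min(xW(s),yW(t))]\ne0$.*

PROOF. For (i), choose two gaps that separate three points of $T$, and put $\phi:=\max_T(W/h)$. Suppose the claim fails. Expanding the product of projections in (3.11), we see that $\phi/W(\alpha_1)$ is a sum of three functions, the $i$th of which does not depend on $X_i$. Let $X_1',X_2',X_3'$ be independent copies of $X_1,X_2,X_3$. The third mixed difference of $\phi/W(\alpha_1)$ under the replacements $X_i\to X_i'$ must then vanish almost surely.

We have $\phi/W(\alpha_1)=\max(Y_0,Y_1,Y_2,Y_3)$. Here $Y_0$ is the supremum of $e^{X_0}/h$ over the points of $T$ in the gaps (zero if there are none), and $Y_i$ is the supremum of $e^{X_0+X_i}/h$ over $T\cap I_i$. Given $X_0$, the variables $Y_1,Y_2,Y_3$ are independent, finite and unbounded above. With positive probability, their copies therefore satisfy $\min_{i\ge1}Y_i'>\max_{i\ge0}Y_i$. Since
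$$\max_iy_i=\int_0^\infty\Big(1-\prod_i1\{y_i\le v\}\Big)\,dv,$$
the mixed difference on this event is $\min_{i\ge1}Y_i'-\max_{i\ge0}Y_i>0$. This is a contradiction.

For (ii), choose one gap between $s$ and $t$. The functional divided by $W(\alpha_1)$ is now $\min(Y_1,Y_2)$, with $Y_1,Y_2$ conditionally independent and unbounded above. Its second mixed difference equals $\min Y_i'-\max Y_i$ whenever this is positive, and the same argument applies. □

PROOF OF THEOREM 2.4. By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$\hat R_{s,t}(x,y)=\frac1L\sum_{l=1}^L\Gamma_l+O_P(L^{-1/2}),\qquad \Gamma_l:=\sqrt{xy}\,G_l(s,x)G_l(t,y).$$
With $v=n2^{-l}\ge n/\sqrt k$, condition (2.2) gives
$$E\Gamma_l=vP\{\zeta_1(s)>v/x,\ \zeta_1(t)>v/y\}-xy/v=R_{s,t}(x,y)+O(L^{-1/2}).$$

For $l\le l'$, the quantity $2^{l+l'}\operatorname{Cov}(\Gamma_l,\Gamma_{l'})$ is the sum of a joint fourth cumulant of the counts and two products of covariances between counts at levels $l$ and $l'$. A joint cumulant of at most four indicators is bounded by a constant times the smallest of their probabilities. Thus the cumulant and each covariance are $O(2^l)$, and $|\operatorname{Cov}(\Gamma_l,\Gamma_{l'})|\le C2^{l-l'}$. The average of the $\Gamma_l$ therefore has variance $O(1/L)$. This proves (i).

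For (ii), take $g$ from Lemma 3.6(ii), and put $\nu_n:=(1+\theta_ng)\mu$ with $\theta_n:=\theta_0/\sqrt{\log k}$. Take $\kappa=1/(2\mu(S_1))$. For large $n$ we have $\nu_n\in\mathcal N$ and $\mu/2\le\nu_n\le2\mu$. The laws $P_\mu$ and $P_{\nu_n}$ then all belong to one class $\mathcal P_M$. Their values of $R_{s,t}(x,y)$ differ by a fixed nonzero multiple of $\theta_n$.

By Lemmas 3.2(ii) and 3.4(i), the distance between the two laws of $\mathcal O_{n,k}$ is at most $C\theta_0+o(1)$. For small $\theta_0>0$ this is eventually below $1/3$. Every test between them then has an error probability of at least $1/3$ under one of the two laws, which gives (ii). □

PROOF OF THEOREM 2.1. Let $g$ be an interaction of order $3$, scaled so that $|g|\le1/2$. Then $\nu':=(1+g)\mu$ belongs to $\mathcal N$ and has the bivariate margins of $\mu$. So (ii) implies $E[\phi g]=0$.

Statement (i) implies the same equality. Suppose that events determined by $\mathcal O_{n,k}/(n\kappa)$ have probabilities tending to zero under $P_\mu$. By Lemma 3.2(ii), their $Q_\mu$-probabilities tend to zero. By Lemma 3.4(ii), so do their $Q_{\nu'}$-probabilities, and hence their probabilities under $P_{\nu'}$. The argument is symmetric, so the laws of $\mathcal O_{n,k}$ are mutually contiguous. A statistic cannot converge to different constants under them, and thus $E[\phi g]=0$.

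By Lemma 3.5, each of (i) and (ii) therefore implies (iii). By (2.3), (iii) implies (ii).

It remains to deduce (i) from (iii). Choose finite linear combinations $\phi_r$ of the variables $\min(xW(s),yW(t))$ with $\phi_r\to\phi$ in $L^2$. By scaling we may take $x,y\le1$. Let $\vartheta_r$ and $\hat\vartheta_{r,n}$ be the corresponding combinations of the $R_{s,t}(x,y)$ and of their estimators. By Theorem 2.4(i), there are $n_1<n_2<\cdots$ such that
$$\sup_{P\in\mathcal P_r}P\{|\hat\vartheta_{r,n}-\vartheta_r|>1/r\}\le1/r\qquad\text{for }n\ge n_r.$$
Use the statistic $\hat\vartheta_{r,n}$ when $n_r\le n<n_{r+1}$. Any $P\in\mathcal P$ belongs to $\mathcal P_r$ for all large $r$. If its exponent measure is $p\mu\in\mathcal N$, then $\vartheta_r=E[p\phi_r]\to E[p\phi]$. This proves (i). □

PROOF OF COROLLARY 2.2. For the indicator of $\Lambda_{T,h}$, (2.3) gives $\phi=\max_T(W/h)$. If $T$ has at most two points, statement (ii) of Theorem 2.1 holds. Otherwise it fails, by Lemma 3.6(i). □

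PROOF OF THEOREM 2.3. For (i), take $g$ from Lemma 3.6(i), scaled so that $|g|\le\varepsilon/2$. Then $\nu':=\nu+g\mu$ is an exponent measure with the bivariate margins of $\nu$, and it gives a different mass to $\Lambda_{T,h}$. Both measures dominate $\varepsilon\mu/2$. Contiguity follows from Lemmas 3.2(ii) and 3.4(ii), as in the proof of Theorem 2.1.

For (ii), put $t_j:=2^{-j}$ and $k_j:=16^j$ for $j\ge1$. Almost surely, the points of $\Pi_{3\mu/2}$ have distinct values at $t_j$, and only finitely many lie in any $S_c$. We can therefore choose $\delta_j\in(0,t_j)$ such that, with probability at least $1-1/j$, no point with $f(t_j)>1/(2k_j)$ meets another point in the window $[t_j,t_j+\delta_j]$. By thinning, the same holds for every mean measure $\nu\le3\mu/2$.

Divide the $j$th window into three equal intervals. On each of them take the sign of the midpoint value of $\omega$ minus the average of its endpoint values. Let $\chi_j$ be the product of the three signs, and put
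$$p:=1+\sum_{j\ge1}2^{-j-1}\chi_j\in[1/2,3/2].$$
Any two sites miss the interior of one of the three intervals. Reflecting the Brownian bridge on that interval changes the sign of $\chi_j$ and preserves the values at both sites. Hence $\nu:=p\mu$ belongs to $\mathcal N$ and has the bivariate margins of $\mu$. The windows are disjoint, so such a reflection also gives
$$E[\chi_jW(t_j)]=0,\qquad E[\chi_j\,p\,W(t_j)]=2^{-j-1}.$$

By the substitution used for (3.3), the values of $\chi_j$ on the $k_j$ points that are highest at $t_j$ are i.i.d. signs. Their mean is $0$ under $\mu$ and $2^{-j-1}$ under $\nu$. With probability tending to one, these points all satisfy $f(t_j)>1/(2k_j)$ and coincide on the window with the first $k_j$ ranked functions. Consequently
$$\frac{2^{j+1}}{k_j}\sum_{i<k_j}\chi_j(\log\eta_i)$$
tends in probability to $0$ under $Q_\mu$ and to $1$ under $Q_\nu$. Take the largest $j$ with $k_j\le k$ and apply Lemma 3.2(ii). □

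PROOF OF PROPOSITION 2.5. Almost surely, the paths meet at only finitely many sites. Consider a continuously differentiable function whose graph lies in the union of the graphs in $\mathcal O_{n,k}$. Between meeting sites it follows a single path. It cannot change paths at a meeting site, because the slopes there differ. These functions are therefore exactly the paths with $\xi_i\ge\xi_{n-k,n}$ on all of $[0,1]$. So the set $\mathcal I$ of such paths is determined by $\mathcal O_{n,k}$.

Put $r:=\lfloor\sqrt k\rfloor$ and consider the statistic
$$\frac1r\,\#\{\xi_i\in\mathcal I:\ \xi_i(t)\ge\xi_{n-\lfloor r/h(t)\rfloor,n}(t)\text{ for some }t\in T\}.$$
First omit the restriction to $\mathcal I$, and let $0<\varepsilon<1$. By Proposition 1.1(ii), with probability tending to one the resulting count lies between the numbers of $(r/n)\zeta_i$ in $(1+\varepsilon)\Lambda_{T,h}$ and in $(1-\varepsilon)\Lambda_{T,h}$. By homogeneity these are $\nu$-continuity sets, of measure $\nu(\Lambda_{T,h})/(1\pm\varepsilon)$. The unrestricted statistic thus converges to $\nu(\Lambda_{T,h})$.

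Let $c:=\min h/2$. By Proposition 1.1(ii), applied to both $r$ and $k$, with probability tending to one every counted path outside $\mathcal I$ satisfies
$$(r/n)\zeta_i\in S_c,\qquad \min_t\,(r/n)\zeta_i(t)\le2r/k\le\varepsilon.$$
By Proposition 1.1(i), the expected number of paths with these properties, divided by $r$, has upper limit at most $\nu\{f\in S_c:\min f\le\varepsilon\}$. This tends to zero with $\varepsilon$, so the restriction to $\mathcal I$ does not affect the limit. □
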